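\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{cite}

\newcommand{\setA}{\mathscr{A}}
\newcommand{\setB}{\mathscr{B}}
\newcommand{\setC}{\mathscr{C}}
\newcommand{\setE}{\mathscr{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\DeclareMathOperator{\inp}{in}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\code}{code}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theoremA}{Theorem A}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{On the sets of path-independent stabilizability\\ of matrix products with alternating factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix products $A_{n}B_{n}\cdots A_{1}B_{1}$ with factors from two finite sets of real matrices are path-independent stabilizable if a single sequence $\{B_{i}\}$ makes them tend to zero for all sequences $\{A_{i}\}$. When this sequence is periodic, the convergence is known to be exponential and to survive small perturbations of the matrices. We determine what is left without periodicity. For matrices depending continuously on a parameter $\tau\in[0,1]^{d}$, the sets of parameters at which stabilizability holds are exactly the analytic (Suslin) sets, and each of them is realized by $5\times5$ matrices affine in $\tau$. For any prescribed rate there is a stabilizable $5\times5$ example in which no stabilizing sequence attains this rate. For rational matrices, stabilizability is $\Sigma^{1}_{1}$-complete, already in dimension four, and all stabilizing sequences may be noncomputable. The examples use singular matrices. The matching upper bounds hold in every dimension and require no assumptions on the matrices.
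\end{abstract}

\section{Introduction}
Let $\setA$ be a finite set of real $N\times M$ matrices and $\setB$ a finite set of real $M\times N$ matrices. The subject of this paper is the products
\begin{equation}\label{E:prod}
A_{n}B_{n}\cdots A_{1}B_{1},\qquad A_{i}\in\setA,~B_{i}\in\setB.
\end{equation}
They are the transition matrices of the switching system
\begin{equation}\label{E:sys}
x(n)=A_{n}B_{n}x(n-1),
\end{equation}
in which $\{A_{n}\}$ is a disturbance and $\{B_{n}\}$ is a control. We ask when one control, fixed in advance, drives the solutions of~\eqref{E:sys} to zero under every disturbance.

Kozyakin~\cite{Koz18} settled two neighboring cases: when the control may depend on the disturbance, and when it is fixed in advance and periodic. In both cases the convergence can be made uniformly exponential, and stabilizability is expressed by a strict inequality for a minimax joint spectral radius~\cite{Koz19}. He asked~\cite[Section~4]{Koz18} whether uniform exponential convergence can also be achieved when the control is fixed in advance but need not be periodic. The later papers~\cite{Koz20,Koz26} deal with the companion question on boundedness.

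Several obstructions to simple convergence criteria are known. The collection of all tuples of matrices whose infinite products converge to zero is in general not semialgebraic~\cite{Koz90}; see~\cite{Koz03} for the extension to o-minimal structures. Nevertheless, this collection is open. For $\setA=\{I\}$ and integer matrices, stabilizability amounts to the existence of a zero product. This is undecidable in dimension three~\cite{Pat70} and, according to the recent preprint~\cite{QSDL26}, in dimension two. Boundedness of all products is undecidable as well~\cite{BT00}, and the value of a matrix multiplication game is not computable~\cite{ACDDHK16}. These algorithmic lower bounds are at the level of the halting problem.

We show that without periodicity the problem is much more complicated, and we find its exact complexity. The set of parameters at which stabilization is possible can be any analytic set, in particular a non-Borel one, and it is always analytic. The decision problem is $\Sigma^{1}_{1}$-complete, so that it lies beyond all finite iterates of the halting problem. No rate of convergence can be guaranteed, even for a constant disturbance. A negative answer to the question from~\cite{Koz18} is a by-product.

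\section{Sets of Stabilizability}\label{S:main}
Throughout, $\|\cdot\|$ stands for the max-norm of a vector and for the induced matrix norm, $e_{1},e_{2},\ldots$ are the standard basis vectors, and $\bbN=\{1,2,\ldots\}$. The matrices in $\setA$ and $\setB$ are numbered, and a sequence of matrices is identified with the sequence of their numbers.

\begin{definition}[\cite{Koz18}]
A sequence $\{\bar{B}_{n}\in\setB\}$ is \emph{stabilizing} if $\|A_{n}\bar{B}_{n}\cdots A_{1}\bar{B}_{1}\|\to0$ for every sequence $\{A_{n}\in\setA\}$. If such a sequence exists, the products~\eqref{E:prod} are \emph{path-independent stabilizable}.
\end{definition}

For comparison, we recall the periodic case; see~\cite[Section~3]{Koz18} and~\cite[Lemma~4.2, Theorem~4.4]{Koz19}.

\begin{theoremA}
A periodic stabilizing sequence exists if and only if, for some $k$,
\begin{equation}\label{E:finite}
\min_{B_{i}\in\setB}\,\max_{A_{i}\in\setA}\|A_{k}B_{k}\cdots A_{1}B_{1}\|<1.
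\end{equation}
For such a sequence, $\|A_{n}\bar{B}_{n}\cdots A_{1}\bar{B}_{1}\|\le C\lambda^{n}$ with $C>0$ and $\lambda\in(0,1)$ independent of $n$ and $\{A_{n}\}$.
\end{theoremA}

By a \emph{family} we mean finite numbered sets $\setA(\tau)$ and $\setB(\tau)$ whose matrices depend continuously on $\tau\in[0,1]^{d}$. Its \emph{set of stabilizability} consists of all $\tau$ for which the products~\eqref{E:prod} are path-independent stabilizable. If only periodic controls were allowed, this set would be open by~\eqref{E:finite}, and the stabilizable pairs of sets of rational matrices could be listed by an algorithm.

Recall that a set $S\subseteq\bbR^{d}$ is \emph{analytic} if it is empty or is a continuous image of $\bbN^{\bbN}$. Equivalently, $S$ is the projection of a Borel subset of $\bbR^{d}\times Y$ for a complete separable metric space $Y$. All Borel sets are analytic, but not conversely~\cite[Section~14]{Kechris95}. Put
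\[
P=\operatorname{diag}(1,1,1,0,0).
\]
Our main result is as follows.

\begin{theorem}\label{T:sets}
For a set $S\subseteq[0,1]^{d}$ the following conditions are equivalent:
\begin{enumerate}
\item[\rm(i)] $S$ is the set of stabilizability of some family;
\item[\rm(ii)] $S$ is analytic;
\item[\rm(iii)] $S$ is the set of stabilizability of a family in which $\setA=\{P,I-P\}$ and $\setB(\tau)$ consists of real $5\times5$ matrices whose entries are affine functions of $\tau$.
\end{enumerate}
The number of matrices in {\rm(iii)} can be taken to depend on $d$ only.
\end{theorem}

The next theorem shows that the factor $\lambda^{n}$ in Theorem~A has no substitute in the nonperiodic case.

\begin{theorem}\label{T:rate}
There is a family of the form {\rm(iii)} with $d=1$ that has the following property. For every sequence of positive numbers $\varepsilon_{n}\to0$ there is a $\tau$ for which stabilizing sequences exist and each of them satisfies
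\[
\|P\bar{B}_{n}\cdots P\bar{B}_{1}\|/\varepsilon_{n}\to\infty\quad\text{as}\quad n\to\infty.
\]
\end{theorem}

A set of integers is $\Sigma^{1}_{1}$ if it is defined by an arithmetical condition preceded by existential quantifiers over infinite sequences. It is \emph{$\Sigma^{1}_{1}$-complete} if, in addition, every $\Sigma^{1}_{1}$ set reduces to it by a computable map. Sequences whose graphs are $\Sigma^{1}_{1}$ together with their complements are called \emph{hyperarithmetical}; they include all computable sequences. See~\cite[Chapter~16]{Rogers67}.

\begin{theorem}\label{T:alg}
Path-independent stabilizability for finite sets of rational matrices is $\Sigma^{1}_{1}$-complete. It remains so for $4\times4$ matrices with the fixed set
\[
\setA=\{\operatorname{diag}(1,1,0,0),\ \operatorname{diag}(0,0,1,1)\}.
\]
For this $\setA$ there is a finite set $\setB$ of rational $4\times4$ matrices for which stabilizing sequences exist, but none of them is hyperarithmetical.
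\end{theorem}

The upper bounds in Theorems~\ref{T:sets} and~\ref{T:alg} do not follow from the definition. It contains two alternating quantifiers over sequences, and so it yields only the next level $\Sigma^{1}_{2}$ of the hierarchy. In Section~\ref{S:crit} we eliminate the quantifier over disturbances. The examples are built in Section~\ref{S:ex}.

\section{A Criterion for Stabilizing Sequences}\label{S:crit}
Fix a sequence $\{\bar{B}_{n}\}$. For $x\in\bbR^{N}$ and $n\ge t\ge0$, let
\[
R_{t,n}(x)=\{A_{n}\bar{B}_{n}\cdots A_{t+1}\bar{B}_{t+1}x:~A_{i}\in\setA\},\qquad R_{t,t}(x)=\{x\}.
\]
For ordinals $\alpha<\omega^{\omega}$ define functions $g^{\alpha}_{t}\colon\bbR^{N}\to[0,\infty]$ by
\begin{equation}\label{E:g}
\begin{gathered}
g^{0}_{t}(x)=\infty,\qquad
g^{\alpha+1}_{t}(x)=\limsup_{n\to\infty}\,\max_{y\in R_{t,n}(x)}\min\{\|y\|,\,g^{\alpha}_{n}(y)\},\\
g^{\alpha}_{t}(x)=\inf_{\beta<\alpha}g^{\beta}_{t}(x)\quad\text{for limit }\alpha.
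\end{gathered}
\end{equation}
Thus $g^{1}_{t}(x)=0$ means that the solutions issuing from $x$ at time $t$ tend to zero uniformly. Informally, $g^{k}_{t}(x)$ is the level which the norm of a solution can reach $k$ times in succession, each time arbitrarily late.

\begin{theorem}\label{T:crit}
The sequence $\{\bar{B}_{n}\}$ is stabilizing if and only if $g^{\omega^{N}}_{0}(e_{i})=0$ for $i=1,\ldots,N$.
\end{theorem}

The recursion~\eqref{E:g} is a variant of the convergence rank of Zalcwasser~\cite{Zal30}, and part~(c) of the next lemma is modeled on the estimates for ranks of sums by Kechris and Louveau~\cite{KL90}. For general sequences of continuous functions this rank can be an arbitrarily large countable ordinal. The point of Theorem~\ref{T:crit} is the bound in terms of the dimension. It is a linear counterpart of the bound on ranks in terms of the number of states of a B\"uchi automaton~\cite{KV01}.

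Ordinals below $\omega^{\omega}$ are polynomials in $\omega$ with nonnegative integer coefficients. Denote by $\alpha\oplus\beta$ their coefficientwise (natural) sum. It is commutative, associative and strictly increasing in each argument, $\alpha\oplus1=\alpha+1$, and $\alpha\oplus\beta<\omega^{j}$ whenever $\alpha,\beta<\omega^{j}$. The proof of the theorem rests on two lemmas.

\begin{lemma}\label{L:g}
The functions~\eqref{E:g} have the following properties:
\begin{enumerate}
\item[\rm(a)] $g^{\alpha}_{t}(x)$ is nonincreasing in $\alpha$, and $g^{\alpha}_{t}(cx)=|c|\,g^{\alpha}_{t}(x)$ for $\alpha\ge1$, where $0\cdot\infty=0$;
\item[\rm(b)] $g^{\alpha}_{t}(x)=\max_{y\in R_{t,s}(x)}g^{\alpha}_{s}(y)$ for all $s\ge t$;
\item[\rm(c)] $g^{\alpha\oplus\beta}_{t}(x+x')\le g^{\alpha}_{t}(x)+g^{\beta}_{t}(x')$.
\end{enumerate}
\end{lemma}

\begin{proof}
The passage from $g^{\alpha}$ to $g^{\alpha+1}$ preserves inequalities and homogeneity, and $g^{0}$ is the largest possible function. This gives~(a) by induction. Property~(b) follows from the equality $R_{t,n}(x)=\bigcup_{y\in R_{t,s}(x)}R_{s,n}(y)$, because a maximum over a finite set commutes with the upper limit and with the infimum of a nonincreasing family.

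We prove~(c) by induction on $\alpha\oplus\beta$. If $\alpha$ or $\beta$ is zero, the right-hand side is infinite. If one of them, say $\alpha$, is a limit ordinal, then for all $\alpha'<\alpha$
\[
g^{\alpha\oplus\beta}_{t}(x+x')\le g^{\alpha'\oplus\beta}_{t}(x+x')\le g^{\alpha'}_{t}(x)+g^{\beta}_{t}(x'),
\]
and we take the infimum over $\alpha'$.

Finally, let $\alpha=\alpha'+1$ and $\beta=\beta'+1$. Then $\alpha\oplus\beta=\gamma+1$, where $\gamma=\alpha'\oplus\beta=\alpha\oplus\beta'$. We may assume that the right-hand side of~(c) is finite. Take numbers $a>g^{\alpha}_{t}(x)$ and $a'>g^{\beta}_{t}(x')$. Let $y$ and $y'$ be the images of $x$ and $x'$ under the same product $A_{n}\bar{B}_{n}\cdots A_{t+1}\bar{B}_{t+1}$. By~(b), $g^{\alpha}_{n}(y)<a$ and $g^{\beta}_{n}(y')<a'$. By~\eqref{E:g}, for all large $n$ and all such products,
\[
\min\{\|y\|,g^{\alpha'}_{n}(y)\}<a,\qquad \min\{\|y'\|,g^{\beta'}_{n}(y')\}<a'.
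\]
If $g^{\alpha'}_{n}(y)<a$ or $g^{\beta'}_{n}(y')<a'$, then $g^{\gamma}_{n}(y+y')<a+a'$ by the induction hypothesis. Otherwise $\|y+y'\|<a+a'$. Hence $g^{\gamma+1}_{t}(x+x')\le a+a'$.
\end{proof}

\begin{lemma}\label{L:zero}
Suppose that all solutions issuing from $x$ at time $t$ tend to zero. If $j\ge1$ and $g^{\alpha}_{t}(x)<\infty$ for some $\alpha<\omega^{j}$, then $g^{\omega^{j}}_{t}(x)=0$.
\end{lemma}

\begin{proof}
Put $\Omega=\omega^{j}$ and $\gamma=\alpha\oplus\cdots\oplus\alpha$ ($N$ terms), and fix a number $H>g^{\alpha}_{t}(x)$. We first show that for each $\delta>0$ there is a $\beta<\Omega$ such that
\begin{equation}\label{E:unif}
g^{\beta}_{n}(y)\le g^{\Omega}_{n}(y)+\delta\qquad\text{for all } n\ge t,\ y\in R_{t,n}(x).
\end{equation}

Suppose that this fails for some $\delta$. Put $\beta_{1}=\alpha$. Given $\beta_{i}<\Omega$, choose $n_{i}\ge t$, $y_{i}\in R_{t,n_{i}}(x)$ and $\beta_{i}'<\Omega$ with
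\[
h_{i}:=g^{\beta_{i}}_{n_{i}}(y_{i})>g^{\beta_{i}'}_{n_{i}}(y_{i})+\delta,
\]
and put $\beta_{i+1}=\beta_{i}'\oplus\gamma$. Then $\beta_{i}<\beta_{i}'<\beta_{i+1}<\Omega$ and $0\le h_{i}\le H$. Let $L$ be a large integer and $n\ge\max\{n_{1},\ldots,n_{L}\}$. By Lemma~\ref{L:g}(b), there are vectors $z_{i}\in R_{n_{i},n}(y_{i})\subseteq R_{t,n}(x)$ such that
\[
g^{\beta_{i}}_{n}(z_{i})=h_{i},\qquad g^{\beta_{i}'}_{n}(z_{i})<h_{i}-\delta,\qquad i=1,\ldots,L.
\]

From the elements of $R_{t,n}(x)$ choose a basis of its linear span that has the largest volume. By Cramer's rule, the coordinates of each $z_{i}$ in this basis lie in $[-1,1]$. Therefore, if $L$ exceeds a number depending only on $N$, $H$ and $\delta$, there are $i<k\le L$ such that $|h_{i}-h_{k}|\le\delta/2$ and all coordinates of $z_{k}-z_{i}$ are at most $\delta/(2NH)$ in absolute value. Since $g^{\alpha}_{n}\le H$ on the basis vectors, Lemma~\ref{L:g}(a),(c) gives $g^{\gamma}_{n}(z_{k}-z_{i})\le\delta/2$. But $\beta_{k}\ge\beta_{i}'\oplus\gamma$, and so
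\[
h_{k}=g^{\beta_{k}}_{n}(z_{k})\le g^{\beta_{i}'}_{n}(z_{i})+g^{\gamma}_{n}(z_{k}-z_{i})<h_{i}-\delta/2.
\]
This contradiction proves~\eqref{E:unif}.

Now let $y\in R_{t,n}(x)$ and $g^{\Omega}_{n}(y)>\varepsilon>0$. Choose $\delta>0$ with $g^{\Omega}_{n}(y)>\varepsilon+\delta$, and take $\beta$ from~\eqref{E:unif}. Since $g^{\beta+1}_{n}(y)>\varepsilon+\delta$, there are $n'>n$ and $y'\in R_{n,n'}(y)$ with $\|y'\|>\varepsilon$ and $g^{\beta}_{n'}(y')>\varepsilon+\delta$. By~\eqref{E:unif}, $g^{\Omega}_{n'}(y')>\varepsilon$, so the step can be repeated with $y'$ in place of $y$. If $g^{\Omega}_{t}(x)$ were positive, we would obtain in this way a solution that does not tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:crit}]
If $\{\bar{B}_{n}\}$ is not stabilizing, some solution starting at a basis vector has $\limsup\|x(n)\|\ge\varepsilon>0$. By induction on $\alpha$, we then have $g^{\alpha}_{n}(x(n))\ge\varepsilon$ for all $n$ and $\alpha$.

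Conversely, let $\{\bar{B}_{n}\}$ be stabilizing and $x_{0}\in\bbR^{N}$. Put
\[
V^{0}_{t}=\{x:~g^{1}_{t}(x)=0\},\qquad
V^{j}_{t}=\{x:~g^{\alpha}_{t}(x)<\infty\text{ for some }\alpha<\omega^{j}\},\quad j\ge1.
\]
These sets increase with $j$ and are linear subspaces: for $j=0$ this is clear, and for $j\ge1$ it follows from Lemma~\ref{L:g}(a),(c). By Lemma~\ref{L:g}(b), for each $n\ge t$,
\begin{equation}\label{E:V}
x\in V^{j}_{t}\iff R_{t,n}(x)\subseteq V^{j}_{n}.
\end{equation}
By Lemma~\ref{L:zero} (by definition, if $j=0$),
\begin{equation}\label{E:V0}
g^{\omega^{j}}_{n}(y)=0\qquad\text{for } y\in R_{0,n}(x_{0})\cap V^{j}_{n}.
\end{equation}
It therefore suffices to show that $x_{0}\in V^{N}_{0}$.

Suppose not, and fix $j\in\{0,\ldots,N\}$. Starting from $(t,x)=(0,x_{0})$, replace $(t,x)$, for as long as possible, by a pair $(n,y)$ with
\[
n>t,\qquad y\in R_{t,n}(x)\setminus V^{j}_{n},\qquad\|y\|>1.
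\]
All solutions tend to zero, so the process stops at some pair $(t,x)$, and $x\notin V^{j}_{t}$. For $n>t$, each $y\in R_{t,n}(x)$ either has norm at most $1$ or satisfies~\eqref{E:V0}. Hence $g^{\omega^{j}+1}_{t}(x)\le1$ and $x\in V^{j+1}_{t}$. By~\eqref{E:V}, $V^{j}_{n}\ne V^{j+1}_{n}$ for all $n\ge t$. Since $j$ was arbitrary, for large $n$ we obtain a chain of subspaces $V^{0}_{n}\subsetneq\cdots\subsetneq V^{N+1}_{n}$, which is impossible in $\bbR^{N}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{T:sets} and~\ref{T:alg}]
For a finite sequence $v=(A_{1},\ldots,A_{t})$ put $x_{v,i}=A_{t}\bar{B}_{t}\cdots A_{1}\bar{B}_{1}e_{i}$ and $G(\alpha,v,i)=g^{\alpha}_{t}(x_{v,i})$, where $\alpha\le\omega^{N}$. Formulas~\eqref{E:g} determine the countable array $G$ uniquely from the numbers $\|x_{v,i}\|$.

In a family, these numbers are continuous functions of $(\tau,\{\bar{B}_{n}\})$, where sequences carry the product topology. By induction on $\alpha$, each $G(\alpha,v,i)$ is a Borel function. By Theorem~\ref{T:crit}, the set of pairs $(\tau,\{\bar{B}_{n}\})$ in which the sequence is stabilizing is Borel. The set of stabilizability is its projection, which proves (i)$\Rightarrow$(ii) in Theorem~\ref{T:sets}.

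For rational matrices, encode an array $G$ by the set of all $(\alpha,v,i,q)$ with rational $q<G(\alpha,v,i)$. Stabilizability means that there exist a sequence $\{\bar{B}_{n}\}$ and an array $G$ that satisfy the recursion~\eqref{E:g} and the equalities $G(\omega^{N},\varnothing,i)=0$. The order on the ordinals up to $\omega^{N}$ is decidable, so these conditions are arithmetical. Thus the problem is $\Sigma^{1}_{1}$.
\end{proof}

\section{Construction of Examples}\label{S:ex}
A \emph{tree} $T$ is a nonempty set of finite sequences of natural numbers that is closed under taking initial segments. A \emph{branch} of $T$ is a sequence $\xi\in\bbN^{\bbN}$ such that $\xi|k=(\xi_{1},\ldots,\xi_{k})\in T$ for all $k$. A \emph{box} is a product of $d$ closed subintervals of $[0,1]$ with rational, possibly equal, endpoints.

\begin{definition}
A \emph{scheme} is a tree $T$ together with boxes $Q_{s}$, $s\in T$, such that $Q_{s'}\subseteq Q_{s}$ whenever $s'$ extends $s$. It is \emph{computable} if $T$ is decidable and the map $s\mapsto Q_{s}$ is computable. A branch $\xi$ \emph{leads to} $\tau$ if $\tau\in Q_{\xi|k}$ for all $k$.
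\end{definition}

All the examples come from the following statement.

\begin{theorem}\label{T:scheme}
From a computable scheme one can effectively construct a finite set $\setB(\tau)$ of $5\times5$ matrices, whose entries are affine functions of $\tau$ with rational coefficients, such that for $\setA=\{P,I-P\}$ and every $\tau\in[0,1]^{d}$ the following holds.
\begin{enumerate}
\item[\rm(a)] If some branch leads to $\tau$, then a stabilizing sequence exists.
\item[\rm(b)] For every stabilizing sequence $\{\bar{B}_{n}\}$ there are a branch $\xi$ leading to $\tau$ and computable from $\{\bar{B}_{n}\}$, and a constant $c>0$, such that for all $n$
\begin{equation}\label{E:lower}
\|P\bar{B}_{n}\cdots P\bar{B}_{1}\|\ge c\,4^{-\kappa(n)},\qquad \kappa(n)=\max\{k\ge0:~\xi_{1}+\cdots+\xi_{k}\le n\}.
\end{equation}
\end{enumerate}
\end{theorem}

The control will have to record, block by block, the computation of a machine that climbs the tree. The disturbance may either wait or test a block. A test produces a burst of the norm, after which the state is annihilated if the record is correct and remains large otherwise. While the disturbance waits, the state decreases only when the machine reaches a new node.

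Three ingredients are borrowed. Branches are represented by recurrent computations as in~\cite{Harel86}, words are stored in matrix entries as in~\cite{Pat70}, and one player simulates a machine while the other checks it as in~\cite{ACDDHK16}. The specific difficulty here is that all initial vectors must be stabilized. Consequently, the control can restart at any moment from any configuration, and each error has to cancel all the progress made since the previous one.

\paragraph{The machine.}
Put $f_{2i-1}(\tau)=1+\tau_{i}$ and $f_{2i}(\tau)=2-\tau_{i}$ for $i=1,\ldots,d$. Let $\hat{f}_{\nu}(s)\in[1,2]$ be the maximum of $f_{\nu}$ on $Q_{s}$. Then $\tau\in Q_{s}$ if and only if $f_{\nu}(\tau)\le\hat{f}_{\nu}(s)$ for all $\nu$. To a node $s=(\xi_{1},\ldots,\xi_{k})\in T$ assign the word
\[
\code(s)=\mathtt{a}^{\xi_{1}}\mathtt{c}\cdots\mathtt{a}^{\xi_{k}}\mathtt{c}\;\mathtt{h}^{l}\,\mathtt{f}_{\nu}^{\,k^{2}}
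\]
in the letters $\mathtt{a},\mathtt{c},\mathtt{h},\mathtt{f}_{1},\ldots,\mathtt{f}_{2d}$. Here $\nu\equiv k\pmod{2d}$, and $l\ge0$ is the least integer with $2^{l}\ge\hat{f}_{\nu}(s)^{k^{2}}$.

We use a nondeterministic Turing machine with one two-way infinite tape, blank symbol $\square$ and a distinguished state $q_{*}$. A \emph{checkpoint} is a configuration in which the state is $q_{*}$, the tape is blank except for one word in the above letters, and the head scans the blank just before this word. From a checkpoint the machine works as follows. It halts if the word is not of the form $\code(s)$ with $s\in T$. Otherwise it guesses a natural number and appends it to $s$, obtaining $s'$. It halts if $s'\notin T$, and passes to the checkpoint with the word $\code(s')$ if $s'\in T$. The state $q_{*}$ is not used in between, and the guessing may last forever.

As usual, a configuration is written as a word in the alphabet $\setC$ of tape symbols and pairs (tape symbol, state). The word contains exactly one pair and may have any number of blanks at its ends. One step changes at most two adjacent letters. The checkpoints form a regular language, and so do the configurations whose state is not $q_{*}$. Hence we can construct two disjoint finite automata $\Gamma_{0}$ and $\Gamma_{1}$, whose edges $\sigma$ carry two labels $\inp\sigma,\out\sigma\in\setC$, with the following property. Call a path \emph{successful} if it goes from the initial vertex to a final vertex. The pairs of words $(\inp U,\out U)$ read along the successful paths $U$ of $\Gamma_{\chi}$ are exactly the pairs $(Z,Z')$ of configurations of equal length such that $Z'$ results from $Z$ by one step and
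\[
\text{the state in $Z$ is not $q_{*}$ (for $\chi=0$)},\qquad\text{$Z$ is a checkpoint (for $\chi=1$)}.
\]

Let $\setE$ be the set of all edges. Give the \emph{weight} $\pi(\sigma)=1/2$ to the edges of $\Gamma_{1}$ with $\inp\sigma=\mathtt{h}$, and the weight $\pi(\sigma)=f_{\nu}(\tau)$ to the edges of $\Gamma_{1}$ with $\inp\sigma=\mathtt{f}_{\nu}$. All other elements of the disjoint union $\setC\cup\setE$ have weight $1$. The weight of a word is the product of the weights of its letters. If $U$ is a successful path of $\Gamma_{1}$ and the checkpoint $\inp U$ carries $\code(s)$, where $s$ has length $k$, then by the choice of $l$
\begin{equation}\label{E:weight}
\frac12\biggl(\frac{f_{\nu}(\tau)}{\hat{f}_{\nu}(s)}\biggr)^{k^{2}}\le\pi(U)\le\biggl(\frac{f_{\nu}(\tau)}{\hat{f}_{\nu}(s)}\biggr)^{k^{2}},\qquad\nu\equiv k\pmod{2d}.
\end{equation}
The letters $\mathtt{h}$ precede the letters $\mathtt{f}_{\nu}$, and $f_{\nu}(\tau)\ge1$. Therefore every initial segment of $U$ has weight at most $\max\{1,\pi(U)\}$.

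\paragraph{The control symbols.}
Take three new letters $\ell_{0},\ell_{1},r$. The following triples, in which $\sigma,\sigma'\in\setE$, are called \emph{rules}:
\[
\begin{array}{ll}
(\ell_{\chi},\sigma;\square) & \text{if $\sigma$ begins at the initial vertex of $\Gamma_{\chi}$},\\
(\sigma,\sigma';\out\sigma) & \text{if $\sigma'$ begins where $\sigma$ ends},\\
(\sigma,r;\out\sigma) & \text{if $\sigma$ ends at a final vertex},\\
(\ell_{0},p';\sigma) & \text{if $p'\in\setC$ and $\inp\sigma=\square$},\\
(p,p';\sigma) & \text{if $p\in\setC$, $p'\in\setC\cup\{r\}$ and $\inp\sigma=p$}.
\end{array}
\]
The matrices in $\setB(\tau)$ will be indexed by the rules and by two \emph{delimiters} $\#_{0},\#_{1}$. A control containing infinitely many delimiters splits, from its first delimiter on, into \emph{blocks}. The $i$th block has the form
\[
\#_{\chi_{i}},\ (p_{1},p_{1}';u_{1}),\ \ldots,\ (p_{m},p_{m}';u_{m}),\qquad m=m_{i}\ge0.
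\]
We attach to it three words,
\[
U_{i}=u_{1}\cdots u_{m},\qquad X_{i}=\ell_{\chi_{i}}u_{1}u_{1}\cdots u_{m}u_{m}r,\qquad Y_{i}=p_{m}p_{m}'\cdots p_{1}p_{1}',
\]
and call the block \emph{confirmed} if $X_{i}=Y_{i+1}$. Comparing lengths, we see that
\begin{equation}\label{E:length}
m_{i+1}=m_{i}+1\quad\text{if the $i$th block is confirmed}.
\end{equation}

\begin{lemma}\label{L:run}
Suppose that all but finitely many blocks are confirmed. Then, from some block on, the words $U_{i}$ are alternately successful paths and words in the alphabet $\setC$. These paths describe the consecutive steps of an infinite computation, and $\chi_{i}=1$ exactly when $U_{i}$ is a path of $\Gamma_{1}$.

Conversely, every infinite computation that starts at a checkpoint is described in this way, from the first block on, by a control that begins with a delimiter and has all its blocks confirmed.
\end{lemma}

\begin{proof}
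The $i$th block is confirmed if and only if the rules of the next block, read from last to first, begin with the pairs
\[
(\ell_{\chi_{i}},u_{1}),\ (u_{1},u_{2}),\ \ldots,\ (u_{m},r).
\]
No rule begins with $(\ell_{\chi},r)$, or with a pair that mixes $\setC$ and $\setE$. So there are two possibilities:
\begin{enumerate}
\item[(E)] $U_{i}$ is a successful path of $\Gamma_{\chi_{i}}$, and $U_{i+1}$ is the reversal of $\square\out U_{i}$;
\item[(C)] $U_{i}$ is a nonempty word in $\setC$, $\chi_{i}=0$, and $U_{i+1}$ is a word in $\setE$ such that $\inp U_{i+1}$ is the reversal of $\square U_{i}$.
\end{enumerate}
Along consecutive confirmed blocks these cases alternate. Case (E) followed by (C) gives $\inp U_{i+2}=\square(\out U_{i})\square$. This proves the first assertion.

For the converse, note that whenever $\chi_{i}$, $U_{i}$ and $U_{i+1}$ satisfy (E) or (C), there are rules with third entries spelling $U_{i+1}$ that confirm the $i$th block. Pad the configuration with a blank at each end before every step, so that the head never leaves the word. Let $U_{1},U_{3},\ldots$ be successful paths describing the steps, and define the remaining words and the $\chi_{i}$ by (E) and (C). The rules of the first block are obtained from (C), with $U_{0}$ equal to the reversal of $\square Z$, where $Z$ is the initial configuration.
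\end{proof}

\paragraph{The matrices.}
Put $b=|\setC|+|\setE|+3$. Identify $r$ with the digit $0$, and the letters of $\setC\cup\setE\cup\{\ell_{0},\ell_{1}\}$ with the digits $1,\ldots,b-1$. Let $[X]$ be the integer written as $X$ in base $b$, the empty word having value $0$. Neither $X_{i}$ nor $Y_{i+1}$ begins with $0$. Hence the integer
\[
\Delta_{i}=[X_{i}]-[Y_{i+1}]
\]
vanishes exactly when the $i$th block is confirmed. Put $\theta_{0}=1/2$ and $\theta_{1}=1/4$, and let $\setB(\tau)$ consist of the matrices
\[
B_{(p,p';u)}=\begin{pmatrix}
1&-(bp+p')&0&0&0\\
0&b^{2}&0&0&0\\
0&0&\pi(u)&0&0\\
0&0&0&4b^{2}&4(b+1)u\\
0&0&0&0&4
\end{pmatrix},\quad
B_{\#_{\chi}}=\begin{pmatrix}
\theta_{\chi}&0&\theta_{\chi}&b&0\\
0&0&0&0&1\\
\theta_{\chi}&0&\theta_{\chi}&0&0\\
\ell_{\chi}&0&\ell_{\chi}&0&0\\
1&0&1&0&0
\end{pmatrix}.
\]
The parameter $\tau$ enters only through $\pi(u)$. We call $x_{1}+x_{3}$ the \emph{amplitude} of a vector $x\in\bbR^{5}$.

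\begin{lemma}\label{L:dyn}
Let the state of~\eqref{E:sys} just before the $i$th block lie in the range of $P$ and have amplitude~$\varphi$.
\begin{enumerate}
\item[\rm(a)] {\rm(Waiting.)} If $A_{n}=P$ throughout the block, then the state after the delimiter and $j$ rules is
\[
\theta_{\chi_{i}}\varphi\cdot(1,0,\pi(u_{1}\cdots u_{j}),0,0).
\]
Thus the block multiplies the amplitude by $w_{i}=\theta_{\chi_{i}}(1+\pi(U_{i}))\ge1/4$.
\item[\rm(b)] {\rm(Testing.)} If $A_{n}=I-P$ throughout the $i$th block and $A_{n}=P$ throughout the next one, then the state after these two blocks is
\[
4^{m_{i}}\varphi\cdot(\Delta_{i},b^{2m_{i+1}},0,0,0).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(a) is immediate from the form of the matrices. In~(b), the state after the first delimiter is $\varphi\cdot(0,0,0,\ell_{\chi_{i}},1)$. A rule $(p,p';u)$ multiplies the scalar factor by $4$ and appends the digits $uu$ to the fourth coordinate. The next delimiter therefore produces $4^{m_{i}}\varphi\cdot([X_{i}],1,0,0,0)$. Apart from the factor $4^{m_{i}}\varphi$, the $j$th rule of the second block subtracts $(bp_{j}+p_{j}')b^{2(j-1)}$ from the first coordinate and multiplies the second by $b^{2}$. The subtracted numbers add up to $[Y_{i+1}]$.
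\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:scheme}]
(a) Let a branch $\xi$ lead to $\tau$. Take a computation that passes through the checkpoints with the words $\code(\xi|k)$, $k=0,1,\ldots$, and the corresponding control from Lemma~\ref{L:run}. Then all $\Delta_{i}$ are zero. Consider any solution of~\eqref{E:sys} that never vanishes. We must show that it tends to zero.

The matrices of the rules commute with $P$. A change of projection inside a block would thus annihilate the state, and so $A_{n}$ is constant in each block. The matrices of the delimiters map the range of $I-P$ into the range of $P$, and so $I-P$ is not used in two consecutive blocks. If $I-P$ were used in a block $i\ge2$, Lemma~\ref{L:dyn}(b) would apply. The state after block $i+1$ would then be a multiple of $e_{2}$, which the next delimiter annihilates. Hence $A_{n}=P$ from the second block on, and Lemma~\ref{L:dyn}(a) applies to all blocks $i\ge3$.

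By~\eqref{E:weight} and the observation following it, all initial segments of all $U_{i}$ have weight at most~$1$. So the norm of the state within a block does not exceed the absolute value of the amplitude before the block. Moreover, $w_{i}=1$ if $\chi_{i}=0$, and $w_{i}\le1/2$ if $\chi_{i}=1$. The latter case occurs infinitely often, and the solution tends to zero.

\smallskip
(b) Let $\{\bar{B}_{n}\}$ be stabilizing. We consider solutions with $x(0)=e_{1}$ and $A_{n}=P$ before the first delimiter. Until that delimiter the state stays equal to $e_{1}$. If there were finitely many delimiters, then for $A_{n}\equiv P$ the first coordinate of the state would eventually be a positive constant. So the control consists of infinitely many blocks.

Suppose that infinitely many of them are not confirmed. Let the state before block $i$ lie in the range of $P$ and have amplitude $\varphi$, and let $j\ge i$ be the first unconfirmed block. By~\eqref{E:length}, $m_{j}\ge j-i$. Let the disturbance wait in blocks $i,\ldots,j-1$ and test block $j$. By Lemma~\ref{L:dyn}, the state before block $j+2$ lies in the range of $P$, and the absolute value of its amplitude is at least
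\[
4^{-(j-i)}\,4^{m_{j}}\,|\Delta_{j}|\,|\varphi|\ge|\varphi|.
\]
Starting with $i=1$, $\varphi=1$ and repeating this step, we get a solution that does not tend to zero. Hence all but finitely many blocks are confirmed, and Lemma~\ref{L:run} applies.

From now on let $A_{n}\equiv P$. The amplitude before block $i$ is $\varphi_{i}=w_{1}\cdots w_{i-1}>0$, and it must tend to zero. For large $i$ with $\chi_{i}=0$ we have $\pi(U_{i})=1$ and $w_{i}=1$. Therefore $\chi_{i}=1$ infinitely often, that is, the computation from Lemma~\ref{L:run} passes through infinitely many checkpoints. By the design of the machine, they carry the words $\code(\xi|k)$, $k=k_{0},k_{0}+1,\ldots$, for some branch $\xi$. Let $i_{k}$ be the number of the block describing the step from the checkpoint with $\code(\xi|k)$. The branch can be read off from the blocks with $i\ge i_{k_{0}}$ and $\chi_{i}=1$, so it is computable from the control. For $i\ge i_{k_{0}}$,
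\begin{equation}\label{E:ampl}
\varphi_{i}=\varphi_{i_{k_{0}}}\prod_{k\ge k_{0},\ i_{k}<i}\frac{1+\pi(U_{i_{k}})}{4}.
\end{equation}

Suppose that $\xi$ does not lead to $\tau$. Since the boxes are nested, there are $\nu$ and $\rho>1$ such that $f_{\nu}(\tau)\ge\rho\hat{f}_{\nu}(\xi|k)$ for all large $k$. By~\eqref{E:weight} and~\eqref{E:ampl}, for large $k\equiv\nu\pmod{2d}$ the number $\varphi_{i_{k}+1}$ is at least a positive constant times $4^{-k}\rho^{k^{2}}$. This contradicts $\varphi_{i}\to0$.

It remains to check~\eqref{E:lower}. By Lemma~\ref{L:dyn}(a), the norm of the state within block $i$ is at least $\varphi_{i}/4$. The block $i_{k}$ has at least $\xi_{1}+\cdots+\xi_{k}$ symbols, so it can be completed by time $n$ only if $k\le\kappa(n)$. Thus, if time $n$ falls in a block $i\ge i_{k_{0}}$, the product in~\eqref{E:ampl} has at most $\kappa(n)+1$ factors, each of them at least $1/4$. This gives~\eqref{E:lower} for large $n$. As the state never vanishes, a smaller $c$ serves for all $n$.
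\end{proof}

We can now derive the results of Section~\ref{S:main}. For a finite sequence $s=(s_{1},\ldots,s_{k})$, let $J_{s}$ be the closed interval in the construction of the middle-thirds Cantor set whose address is $0^{s_{1}}1\cdots0^{s_{k}}1$, where $0$ means `left' and $1$ means `right'. For $\eta\in\bbN^{\bbN}$, let $\zeta(\eta)$ be the common point of the intervals $J_{\eta|k}$. Then
\begin{equation}\label{E:cantor}
\zeta(\eta)\in J_{s}\iff s\text{ is an initial segment of }\eta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T:sets}]
The implication (iii)$\Rightarrow$(i) is trivial, and (i)$\Rightarrow$(ii) was proved in Section~\ref{S:crit}. Let $S$ be analytic. If it is empty, take $\setB=\{I\}$. Otherwise $S=F(\bbN^{\bbN})$ for a continuous map $F$. For a sequence $s$ of length $k$, let $K_{s}$ be the smallest box with vertices in $2^{-k}\mathbb{Z}^{d}$ that contains $\{F(\xi):\xi|k=s\}$. These boxes are nested, and by continuity $\bigcap_{k}K_{\xi|k}=\{F(\xi)\}$.

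The map $s\mapsto K_{s}$ need not be computable, so we store it in an additional parameter. Fix computable enumerations of all finite sequences and of all boxes. A finite or infinite sequence of natural numbers can then be read as a \emph{table}: its $j$th term is the number of the box assigned to the $j$th finite sequence. Let $\eta$ be the infinite table of the map $s\mapsto K_{s}$.

Define a scheme in $[0,1]^{d+1}$ as follows. Its nodes are the sequences of pairs $(\xi_{1},t_{1}),\ldots,(\xi_{k},t_{k})$, each pair being coded by a natural number, such that
\begin{itemize}
\item $\xi_{j}\in\bbN$, and $t_{j}$ is a finite table long enough to assign a box $K^{j}$ to $(\xi_{1},\ldots,\xi_{j})$;
\item $t_{j+1}$ extends $t_{j}$, and $K^{j+1}\subseteq K^{j}$.
\end{itemize}
Such a node receives the box $K^{k}\times J_{t_{k}}$, and the root receives the whole cube. This scheme is computable and does not depend on $S$. By~\eqref{E:cantor}, a branch leads to $(\tau,\zeta(\eta))$ if and only if all its tables are initial segments of $\eta$ and $\tau\in\bigcap_{k}K_{\xi|k}$. Such a branch exists exactly when $\tau\in S$. Apply Theorem~\ref{T:scheme} and fix the last parameter at the value $\zeta(\eta)$.
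\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:rate}]
Apply Theorem~\ref{T:scheme} to the tree of all finite sequences with $Q_{s}=J_{s}$. Given $\{\varepsilon_{n}\}$, choose $\xi_{k}$ so that $\varepsilon_{n}\le8^{-k}$ for all $n\ge\xi_{k}$, and put $\tau=\zeta(\xi)$. By~\eqref{E:cantor}, $\xi$ is the only branch leading to $\tau$. Thus stabilizing sequences exist, and each of them satisfies~\eqref{E:lower} with this $\xi$. For $n\ge\xi_{1}$ we have $\varepsilon_{n}\le8^{-\kappa(n)}$. The ratio in question is therefore at least $c\,2^{\kappa(n)}$, which tends to infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:alg}]
Membership in $\Sigma^{1}_{1}$ was proved in Section~\ref{S:crit}. Given a decidable tree $T$, carry out the above construction with $Q_{s}=[0,1]$, but set all weights equal to $1$. Delete the third row and column from $P$ and from the matrices of the rules, and put
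\[
B_{\#_{\chi}}=\begin{pmatrix}
2\theta_{\chi}&0&b&0\\
0&0&0&1\\
\ell_{\chi}&0&0&0\\
1&0&0&0
\end{pmatrix}.
\]
Define the amplitude as $x_{1}$. The states in Lemma~\ref{L:dyn} become
\[
2\theta_{\chi_{i}}\varphi\cdot(1,0,0,0)\qquad\text{and}\qquad4^{m_{i}}\varphi\cdot(\Delta_{i},b^{2m_{i+1}},0,0).
\]
So waiting and testing still multiply the amplitude by $w_{i}=2\theta_{\chi_{i}}$ and by $4^{m_{i}}\Delta_{i}$, respectively. The proof of Theorem~\ref{T:scheme} now applies with the references to $\tau$ and~\eqref{E:weight} omitted. We have thus effectively obtained a set of rational $4\times4$ matrices for which a stabilizing sequence exists if and only if $T$ has a branch, and every stabilizing sequence computes a branch.

Two classical results of Kleene~\cite[Chapter~16]{Rogers67} finish the proof. First, for every $\Sigma^{1}_{1}$ set $W\subseteq\bbN$ there is a uniformly decidable sequence of trees $T_{n}$ such that $n\in W$ if and only if $T_{n}$ has a branch. This gives completeness. Second, there is a decidable tree that has branches but no hyperarithmetical branch. This gives the last assertion, since a sequence computable from a hyperarithmetical one is itself hyperarithmetical.
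\end{proof}

\section{Remarks and Open Questions}

\begin{remark}
The last example in Theorem~\ref{T:alg} answers the question from~\cite{Koz18} in the negative for rational $4\times4$ matrices. Indeed, if some control made the products tend to zero uniformly in $\{A_{n}\}$, at any rate, then~\eqref{E:finite} would hold. By Theorem~A there would be a periodic, and hence computable, stabilizing sequence.
\end{remark}

\begin{remark}
By Theorem~\ref{T:sets}, an affine one-parameter family can be stabilizable at exactly one point, or exactly at the rational points, or exactly at the transcendental ones. Taking a non-Borel analytic $S$, we see that for $\setA=\{P,I-P\}$ and a suitable $q$ the stabilizable $q$-tuples of $5\times5$ matrices form a non-Borel set. Consequently, no inequality for a Borel function of the matrices can characterize path-independent stabilizability. This covers every quantity obtained from norms or spectral radii of finite products by countably many maxima, minima and limits, such as the minimax joint spectral radii of~\cite{Koz19}. On the other hand, sets of stabilizability, being analytic, are always Lebesgue measurable.
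\end{remark}

\begin{remark}
Theorem~\ref{T:crit} implies that the controls which some disturbance defeats form a Borel set. The analogous statement fails for quite simple systems of another kind: the set of infinite words on which a B\"uchi automaton with one partially blind counter has an accepting run can be non-Borel~\cite{Skr17}.
\end{remark}

We have not shown that the dimensions four and five, or the ordinal $\omega^{N}$, are the least possible.

\begin{problem}
What are the least dimensions in which Theorem~\ref{T:sets}(iii) and Theorem~\ref{T:alg} remain true? What is the least ordinal that can replace $\omega^{N}$ in Theorem~\ref{T:crit}?
\end{problem}

Our examples rely on the exact annihilation of the state after the test of a confirmed block. In the boundedness problem, nonsingularity is known to ensure uniformity~\cite{Koz20}. This suggests one more question.

\begin{problem}
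Which sets are sets of stabilizability of families of nonsingular square matrices?
\end{problem}

\end{document}
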